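# A Shorter Primal-Dual Proof for the Multilevel Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bumb and Kern gave a deterministic primal-dual algorithm that approximates metric multilevel facility location within a factor of 6, and within a factor of 12 when facilities have capacities but may be opened in several copies. We obtain both guarantees from a simpler algorithm, whose analysis consists of two short lemmas. The factors improve to 5 and 20/3, measured against the same linear programs.

## 1 Introduction

In the multilevel facility location problem, every client must be served along a path that visits one open facility on each of $k$ levels. One pays for the facilities opened and for the length of each client's path. Throughout, lengths satisfy the triangle inequality.

Aardal, Chudak & Shmoys [ACS99] obtained a 3-approximation by solving a linear program and rounding it randomly. Byrka & Rybicki [BR12] improved this for fixed $k$. Bumb & Kern [BK01] avoided solving the linear program by extending the dual ascent of Jain & Vazirani [JV99]. Their main theorem provides an integral solution and a feasible dual solution whose values differ by a factor of at most 6. Later combinatorial algorithms, due to Ageev [A02] and Ageev, Ye & Zhang [AYZ03], reach a factor of 3.27. They reduce the problem to one level and then rely on the analysis of a one-level algorithm.

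Our aim is a short proof of the Bumb–Kern guarantee rather than a record ratio. We simplify the algorithm along with its analysis. The dual solution comes from a shortest-path recursion, so no continuous process has to be tracked. The primal solution comes from one pass over the clients, in which a client opens a path if it cannot yet be served at five times its dual value. We need no clustering, no disjoint neighborhoods and no one-level subroutine. The only outside fact used is weak duality.

Several ingredients are borrowed. The predecessor paths come from [BK01], and the Lagrangian treatment of capacities from [JV99, BK01]. For $k=1$ our recursion computes the radii of Mettu & Plaxton [MP03], whose dual interpretation appears in [ARS03] and in the cost shares of Pál & Tardos [PT03]. Xu & Du [XD06] extended those cost shares to $k$ levels, with factor 6; their paper and [BK01] are the closest earlier work. Scanning clients in order of dual value is familiar from LP rounding, and paying for facilities out of savings in connection cost is familiar from greedy algorithms [GK99, JMMSV03]. The simplification here lies in the form of the recursion and in the potential argument of Lemma 2.

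## 2 The Metric Uncapacitated Problem

Let $V_0,\dots,V_k$ be disjoint nonempty finite sets. The elements of $D=V_0$ are *clients*, and those of $F=V_1\cup\dots\cup V_k$ are *facilities*. The undirected graph $G$ joins every node of $V_{l-1}$ to every node of $V_l$, for $l=1,\dots,k$. Edges have lengths $c\ge0$, and facilities have opening costs $f\ge0$.

Write $d$ for the shortest-path distance in $G$. Our only assumption is

$$c_{ji}=d_{ji}\qquad(j\in D,\ i\in V_1).\tag{2.1}$$

*Remark 1.* Condition (2.1) holds whenever $c$ comes from a metric. It is exactly the weaker hypothesis allowed in [BK01, Remark 1].

Let $P$ be the set of paths $p=(i_1,\dots,i_k)$ with $i_l\in V_l$. We write $c(p)$ for the length of $p$ and $f(p)$ for its total opening cost. Serving client $j$ along $p$ costs $c(jp)=c_{ji_1}+c(p)$, which equals $d_{ji_1}+c(p)$ by (2.1). Since $d_{i_1i_k}\le c(p)$, the triangle inequality for $d$ gives, for all $j,j'\in D$,

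$$c(jp)\le d_{ji_k}+2c(p),\tag{2.2}$$

$$c(jp)\le d_{jj'}+c(j'p).\tag{2.3}$$

Let $x_{jp}$ indicate that $j$ uses $p$, and let $y_i$ indicate that $i$ is open. Put $c(x)=\sum_{j,p}c(jp)x_{jp}$ and $f(y)=\sum_i f_iy_i$. We seek a cheapest 0–1 solution of

$$\begin{aligned}
\text{minimize}\quad &c(x)+f(y)\\
\text{subject to}\quad&\sum_{p\in P}x_{jp}=1&&(j\in D),\\
&\sum_{p\ni i}x_{jp}\le y_i&&(i\in F,\ j\in D),\\
&x,y\ge0.
\end{aligned}\tag{P}$$

The fractional optimum of (P) is denoted by $C_{LP}$.

## 3 The Simplified Primal-Dual Algorithm

The dual of (P) maximizes $\sum_{j\in D}v_j$ subject to $t\ge0$ and

$$v_j\le c(jp)+\sum_{i\in p}t_{ij}\quad(j\in D,\ p\in P),\qquad\qquad\sum_{j\in D}t_{ij}\le f_i\quad(i\in F).$$

By weak duality, every feasible $(v,t)$ satisfies $\sum_jv_j\le C_{LP}$.

We raise the dual variables one level at a time. Informally, facility $i$ starts collecting money at the earliest time $S_i$ at which it can be reached from the level below. Client $j$ pays it at unit rate from time $\max\{S_i,d_{ji}\}$ on, and collection ends at the time $T_i$ when $f_i$ has been raised. The formal definition is as follows.

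> SET $T_j:=0$ for all $j\in D$.
>
> FOR $l=1,\dots,k$ and each $i\in V_l$ DO
>
> - Set $S_i:=\min_{g\in V_{l-1}}(T_g+c_{gi})$, and let $\mathit{Pred}(i)$ be a minimizer.
> - Let $T_i\ge S_i$ be the least value for which the numbers
> $$t_{ij}:=\max\{T_i,d_{ji}\}-\max\{S_i,d_{ji}\}\qquad(j\in D)$$
> add up to $f_i$.
>
> FOR each $j\in D$ set $v_j:=\min_{h\in V_k}\max\{T_h,d_{jh}\}$, and let $h(j)$ be a minimizer.

The value $T_i$ exists because $\sum_jt_{ij}$, as a function of $T_i$, is continuous, vanishes at $S_i$ and tends to infinity. Note that $0\le t_{ij}\le T_i-S_i$.

For $h\in V_k$, let $p_h\in P$ be the path found by following predecessors from $h$ down to $V_1$. The *share* of client $j$ in this path is $s_{hj}:=\sum_{i\in p_h}t_{ij}$. Thus

$$\sum_{j\in D}s_{hj}=f(p_h).\tag{3.1}$$

**Lemma 1.** *(i) The pair $(v,t)$ is dual feasible.*

*(ii) For all $h\in V_k$ and $j\in D$ we have $c(p_h)\le T_h-s_{hj}$. If $s_{hj}>0$, then also $d_{jh}\le T_h-s_{hj}$.*

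*Proof.* (i) Only the path constraints need checking. Fix $j\in D$ and $p\in P$. If $g,i$ are consecutive nodes of the path $jp$, then $S_i\le T_g+c_{gi}$ and $d_{ji}\le d_{jg}+c_{gi}$. Hence

$$\max\{T_i,d_{ji}\}=\max\{S_i,d_{ji}\}+t_{ij}\le\max\{T_g,d_{jg}\}+c_{gi}+t_{ij}.$$

The quantity $\max\{T_g,d_{jg}\}$ is $0$ at the first node $g=j$, and at least $v_j$ at the last node. Summing along the path gives $v_j\le c(jp)+\sum_{i\in p}t_{ij}$.

(ii) For $i\in p_h$ and $g=\mathit{Pred}(i)$ we have

$$T_i\ge S_i+t_{ij}=T_g+c_{gi}+t_{ij}.\tag{3.2}$$

Summing over all $i\in p_h$ gives $T_h\ge c(p_h)+s_{hj}$.

If $s_{hj}>0$, let $a$ be the first facility of $p_h$ with $t_{aj}>0$. Then $T_a>d_{ja}$, so the definition of $t_{aj}$ gives $T_a\ge d_{ja}+t_{aj}$. Adding (3.2) for the facilities after $a$ yields $T_h\ge d_{ja}+d_{ah}+s_{hj}\ge d_{jh}+s_{hj}$. □

We turn to the primal solution. The algorithm builds a set $C\subseteq V_k$. At any moment,

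$$\gamma_j:=\min_{h\in C}c(jp_h)$$

is the current cost of serving $j$, with $\gamma_j=\infty$ while $C$ is empty.

> SET $C:=\emptyset$.
>
> FOR each $j\in D$, in order of nondecreasing $v_j$, DO
>
> - IF $\gamma_j>5v_j$ THEN add $h(j)$ to $C$.

The solution $(x,y)$ opens the paths $p_h$ with $h\in C$ and serves every client along its cheapest such path.

For $h=h(j)$ we have $d_{jh}\le v_j$ and $c(p_h)\le T_h\le v_j$, so $c(jp_h)\le3v_j$ by (2.2). As $\gamma_j$ never increases, it follows that

$$\gamma_j\le5v_j\quad\text{at all times after $j$ has been scanned.}\tag{3.3}$$

**Lemma 2.** *The quantity*

$$\Phi:=\sum_{j\in D}\min\{\gamma_j,5v_j\}+3\sum_{h\in C}f(p_h)$$

*never increases during the scan.*

*Proof.* Suppose that $j$ adds $h=h(j)$ to $C$. No term of the first sum increases. By (3.1), it therefore suffices to show that the term of each client $j'$ with $s_{hj'}>0$ drops by at least $3s_{hj'}$. For such a client, Lemma 1(ii) and $T_h\le v_j$ give

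$$d_{j'h}\le v_j-s_{hj'}\qquad\text{and}\qquad c(p_h)\le v_j-s_{hj'}.\tag{3.4}$$

*Before the step, the term is at least $3v_j$.* Indeed, $d_{jj'}\le d_{jh}+d_{j'h}\le2v_j$, so (2.3) gives $\gamma_{j'}\ge\gamma_j-2v_j>3v_j$. If $j'$ was scanned before $j$, then $5v_{j'}\ge\gamma_{j'}$ by (3.3). Otherwise $v_{j'}\ge v_j$. In both cases $5v_{j'}\ge3v_j$ as well.

*After the step, the term is at most $3v_j-3s_{hj'}$.* Indeed, by (2.2) and (3.4),

$$\gamma_{j'}\le c(j'p_h)\le d_{j'h}+2c(p_h)\le3v_j-3s_{hj'}.\qquad\square$$

At the start, $\Phi=5\sum_jv_j$. At the end, the first sum in $\Phi$ equals $c(x)$ by (3.3), and $\sum_{h\in C}f(p_h)\ge f(y)$. Hence $c(x)+3f(y)\le5\sum_jv_j$.

For the running time, let $n$ be the number of nodes. The distances $d$ take $O(n^3)$ arithmetic operations. Each $T_i$ solves a piecewise linear equation with breakpoints among the $d_{ji}$, and is found by sorting them. Each addition to $C$ requires $O(n)$ updates. So the remaining work is $O(n^2\log n)$ operations. This establishes the main result.

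**Theorem 1.** *Under assumption (2.1), the deterministic algorithm above computes in polynomial time a 0–1 solution $(x,y)$ of (P) and a feasible dual solution $(v,t)$ with*

$$c(x)+3f(y)\le5\sum_{j\in D}v_j\le5\,C_{LP}.$$

*In particular $c(x)+f(y)\le6\sum_{j\in D}v_j$, which is the guarantee of [BK01, Theorem 1].*

*Remark 2.* Arbitrary demands $w_j>0$, which multiply the costs $c(jp)$ in the objective, need two changes. Choose $T_i$ so that $\sum_jw_jt_{ij}=f_i$, and give the term of client $j$ weight $w_j$ in (3.1) and in $\Phi$. All inequalities about individual clients are unchanged. Theorem 1 then holds with the dual solution $(w_jv_j,\,w_jt_{ij})$.

## 4 The Capacitated Case

Suppose now that one copy of facility $i$ can carry at most $u_i>0$ paths, and that any number of copies may be opened at cost $f_i$ each. Then $y_i$ ranges over the nonnegative integers, and (P) gains the constraints

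$$L_i(x):=\sum_{j\in D}\sum_{p\ni i}x_{jp}\le u_iy_i\qquad(i\in F).\tag{4.1}$$

Let $C_{LP}^{\rm cap}$ be the optimum of the resulting linear relaxation.

As in [BK01], we price the constraints (4.1) with multipliers. We take $\lambda_i=\frac34f_i/u_i$, which leaves opening costs $\tilde f_i=f_i-\lambda_iu_i=\frac14f_i$.

To preserve (2.1), we divide $\lambda_i$ equally among the edges that a client's path has at $i$. Put $\mu_j=0$ for $j\in D$, $\mu_i=\lambda_i$ for $i\in V_k$, and $\mu_i=\lambda_i/2$ for all other facilities. For every edge $gi$ set

$$\tilde c_{gi}:=c_{gi}+\mu_g+\mu_i.$$

An edge from $j\in D$ to $i\in V_1$ grows by exactly $\mu_i$, and every path from $j$ to $i$ grows by at least $\mu_i$. So $\tilde c$ satisfies (2.1). Moreover $\tilde c(jp)=c(jp)+\sum_{i\in p}\lambda_i$, and therefore

$$\tilde c(x)=c(x)+\frac34\sum_{i\in F}f_i\frac{L_i(x)}{u_i}.$$

Any fractional solution obeying (4.1) thus has $\tilde c(x)+\tilde f(y)\le c(x)+f(y)$. Consequently the uncapacitated instance $(\tilde c,\tilde f)$ has fractional optimum at most $C_{LP}^{\rm cap}$.

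Apply Theorem 1 to this instance, obtaining $(x,y)$, and open $\bar y_i:=\lceil L_i(x)/u_i\rceil$ copies of each facility $i$. The solution $(x,\bar y)$ is feasible for the capacitated problem. Since $L_i(x)=0$ whenever $y_i=0$, we have $\bar y_i\le L_i(x)/u_i+y_i$. Hence

$$\frac34\bigl(c(x)+f(\bar y)\bigr)\le c(x)+\frac34\sum_{i\in F}f_i\frac{L_i(x)}{u_i}+\frac34f(y)=\tilde c(x)+3\tilde f(y)\le5\,C_{LP}^{\rm cap}.$$

This gives the following improvement on the factor 12 of [BK01, Theorem 2].

**Theorem 2.** *Assume (2.1), and allow any number of copies of each capacitated facility. Then the algorithm above finds, deterministically and in polynomial time, a feasible solution of cost at most $\frac{20}{3}\,C_{LP}^{\rm cap}$.*

## References

A02. Ageev, A.A.: Improved approximation algorithms for multilevel facility location problems. Operations Research Letters, **30**, (2002), 327–332

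ACS99. Aardal, K., Chudak, F.A., Shmoys, D.B.: A 3-approximation algorithm for the $k$-level uncapacitated facility location problem. Information Processing Letters, **72**, (1999), 161–167

ARS03. Archer, A., Rajagopalan, R., Shmoys, D.B.: Lagrangian relaxation for the $k$-median problem: new insights and continuity properties. Proceedings of ESA, (2003), 31–42

AYZ03. Ageev, A., Ye, Y., Zhang, J.: Improved combinatorial approximation algorithms for the $k$-level facility location problem. Proceedings of ICALP, (2003), 145–156

BK01. Bumb, A., Kern, W.: A simple dual ascent algorithm for the multilevel facility location problem. Proceedings of APPROX-RANDOM, LNCS 2129, (2001), 55–63

BR12. Byrka, J., Rybicki, B.: Improved LP-rounding approximation algorithm for $k$-level uncapacitated facility location. Proceedings of ICALP, (2012), 157–169

GK99. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. Journal of Algorithms, **31**, (1999), 228–248

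JMMSV03. Jain, K., Mahdian, M., Markakis, E., Saberi, A., Vazirani, V.V.: Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. Journal of the ACM, **50**, (2003), 795–824

JV99. Jain, K., Vazirani, V.V.: Primal-dual approximation algorithms for metric facility location and $k$-median problems. Proceedings of FOCS, (1999), 2–13

MP03. Mettu, R.R., Plaxton, C.G.: The online median problem. SIAM Journal on Computing, **32**, (2003), 816–832

PT03. Pál, M., Tardos, É.: Group strategyproof mechanisms via primal-dual algorithms. Proceedings of FOCS, (2003), 584–593

XD06. Xu, D., Du, D.: The $k$-level facility location game. Operations Research Letters, **34**, (2006), 421–426
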